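\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\bA}{\mathbf{A}}
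\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\tV}{\widetilde V}

\title{Dry friction under colored noise:\\[2pt] the time to first sticking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A body subject to dry friction never sticks under white noise, but it can stick under colored noise of correlation time $\eps^2>0$. How long it slides before it first sticks, when $\eps$ is small, does not seem to have been studied.

Here this question is answered for a nonzero initial velocity and for every forcing that is a linear functional of a stationary multivariate Ornstein--Uhlenbeck process with a non-degenerate white-noise limit. Pure dry friction is covered, as is dry and viscous friction with or without a constant force. The probability of sticking before a fixed time is asymptotic to an explicit multiple of $\eps$, and the first sticking time, multiplied by $\eps$, converges in law to an exponential variable with an explicit rate. The noise enters these limits only through its variance, its white-noise intensity and an integer, which is $8$ for differentiable noise and $12$ otherwise. The value $12$ is derived from McKean's law for integrated Brownian motion. When viscous friction is present, the coalescence time of two solutions driven by the same noise has the same limit law.
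\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\Delta>0$ be a friction threshold and let $\varphi(v)=\Delta|v|$. The velocity of a randomly loaded body with dry friction solves
\begin{equation}\label{eq:model}
\dot V^\eps+\partial\varphi(V^\eps)\ni-\gamma V^\eps+\ell+\sigma\xi^\eps(t),\qquad V^\eps(0)=v_0,
\end{equation}
where $\xi^\eps$ is a Gaussian noise of amplitude $\eps^{-1}$ and correlation time $\eps^2$. As $\eps\downarrow0$, $V^\eps$ converges to a diffusion $V^0$, whose propagator and first-passage times are computed in \cite{TVJ10,CJ14}. Garnier and Mertz \cite{GM22} use $V^0$ as a control variate for $V^\eps$. Guo \cite{Guo26} shows that the two paths are uniformly close, at distance $\eps$ up to a logarithm, and deduces variance rates for non-smooth functions of the terminal velocity.

This closeness says nothing about sticking. The process $V^0$ spends no time at zero \cite[Lemma~A.1]{Guo26}, while $V^\eps$ stops whenever it reaches zero under a load of modulus less than $\Delta$. We ask: \emph{how long does $V^\eps$ slide before it first sticks, and which features of the noise decide this?}

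The closest earlier works are \cite{GJ17,GLM23}. Geffert and Just \cite{GJ17} treat pure dry friction with scalar Ornstein--Uhlenbeck (OU) noise. They approximate the stationary probability of being at rest by a formal closure, and they simulate the durations of the sliding periods. Garnier, Lu and Mertz \cite{GLM23} replace the noise by a jump process and characterize the Laplace transforms of the static and dynamic durations by Kolmogorov equations. To our knowledge, no asymptotic formula or limit law for the first sticking time has been published, even for scalar noise.

\subsection{Contributions}
\paragraph{Main result.}
Let $\tau^\eps$ be the first sticking time and let $g$ be the Gaussian density of $\eps\sigma\xi^\eps(0)$. Let $p_t$ and $p_\infty$ be the density of $V^0(t)$ and its stationary density. For $v_0\ne0$, and for the drifts and noises of \cite{Guo26} recalled in Section~\ref{sec:model}, Theorem~\ref{thm:main} gives
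\[
\PP(\tau^\eps\le T)\sim\eps\,\kappa\Delta^2g(0)\int_0^Tp_t(0)\,\dd t,\qquad
\PP(\eps\tau^\eps>t)\longrightarrow e^{-\kappa\Delta^2g(0)p_\infty(0)t},
\]
where
\[
\kappa=\begin{cases}12,&\text{if the paths of the noise are not differentiable},\\ 8,&\text{if they are differentiable}.\end{cases}
\]
A Rice-type count of arrivals at zero, with the velocity density taken as locally flat, would give $\kappa=4$. That count misses the compression of neighboring trajectories at each crossing of zero, which is of order one for the slow crossings just before sticking.

The proof follows the trajectory backward from the point where it sticks. The product of the compression factors then telescopes into a series
\[
S=\frac1{R_1}+\frac1{R_1R_2}+\frac1{R_1R_2R_3}+\cdots,
\]
where $R_n$ is the ratio of the final to the initial speed of the $n$th backward excursion from zero. In the limit, $\kappa=4+8\,\E[S]$. For non-differentiable noise the $R_n$ become independent with $\E[1/R_n]=1/2$, so that $\E[S]=1$. For differentiable noise, $S$ tends to $1$ on one side of zero and to $0$ on the other, so that its mean is $1/2$.

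Several ingredients are classical. The law of $R_n$ is due to McKean \cite{McK63}, and its use along successive excursions is familiar from the Langevin process with partially elastic bounces \cite{Jac12}. The series $S$ is a perpetuity \cite{Ver79}. The compression factor is the usual saltation factor of a discontinuous vector field. Its white-noise counterpart is the local-time formula for the derivative of the flow \cite{AP12}.

\paragraph{Consequences.}
Corollary~\ref{cor:bias} gives the leading term of the bias of the white-noise approximation for the sticking indicator. Corollary~\ref{cor:coal} gives the limit law of the coalescence time when $\gamma>0$. Example~\ref{ex:two} exhibits two noises with the same variance and the same white-noise limit whose sticking rates are in the ratio $3:2$.

\subsection{Organization and notation}
The model is described in Section~\ref{sec:model}, and the results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists open questions. Three auxiliary lemmas are deferred to Appendix~\ref{app:aux}.

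Lebesgue measure is $\Leb$, the length of an interval $I$ is $|I|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Positive constants $c,C$ do not depend on $\eps$. A quantity is $O(\eps^\infty)$ if it is $O(\eps^q)$ for every $q$. Estimates are understood for sufficiently small $\eps$.

\section{Model and mathematical preliminaries}\label{sec:model}
\subsection{Drift and noise}
Fix $\Delta,\sigma>0$. The three assumptions are those of \cite{Guo26}.

\begin{assumption}[drift]\label{ass:drift}
Either $\gamma=\ell=0$, or $\gamma>0$ and $\ell\in\R$.
\end{assumption}

\begin{assumption}[noise]\label{ass:noise}
The eigenvalues of $\bA\in\R^{d\times d}$ have positive real parts, $\bK\in\R^{d\times d'}$ and $\br\in\R^d$. The noise is $\xi^\eps\triangleq\br\cdot\be^\eps/\eps$, where $\be^\eps$ is the stationary solution of
\[
\dd\be^\eps=-\eps^{-2}\bA\be^\eps\,\dd t+\eps^{-1}\bK\,\dd\bW
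\]
and $\bW$ is a standard Brownian motion. The law of $\be^\eps(t)$ is $\mu\triangleq\mathcal N(0,\bC)$, where $\bA\bC+\bC\bA^\top=\bK\bK^\top$.
\end{assumption}

\begin{assumption}[non-degeneracy]\label{ass:nondeg}
With $\bc\triangleq\bA^{-\top}\br$, the intensity $\fs\triangleq\sigma|\bK^\top\bc|$ is positive.
\end{assumption}

The range of $\bC$ is invariant under $\bA$ and contains the range of $\bK$. Restricting $\bA$ to this range and projecting $\br$ onto it changes none of $\xi^\eps$, $\fs$, $\bK^\top\br$ and $\br^\top\bC\br$. We therefore assume that $\bC$ is invertible. The paths of $\xi^\eps$ are differentiable if and only if $\bK^\top\br=0$.

The inclusion \eqref{eq:model} has a unique locally absolutely continuous solution, with friction force $k^\eps\in\partial\varphi(V^\eps)$. Define the standard Brownian motion $B$ by $\fs B=\sigma\bc^\top\bK\bW$. As in \cite{GM22,Guo26}, the process $\tV\triangleq V^\eps+\eps\sigma\,\bc\cdot\be^\eps$ satisfies
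\begin{equation}\label{eq:tV}
\dd\tV=\fb(t)\,\dd t+\fs\,\dd B,\qquad \fb\triangleq-\gamma V^\eps+\ell-k^\eps .
\end{equation}
Let $U(v)\triangleq\frac\gamma2v^2-\ell v+\Delta|v|$. The white-noise velocity solves $\dd V^0=-U'(V^0)\,\dd t+\fs\,\dd B$ with $V^0(0)=v_0$, and $V^\eps\to V^0$ in probability, uniformly on bounded time intervals \cite[Proposition~B.2]{Guo26}. Its stationary density is
\[
p_\infty(v)\triangleq e^{-2U(v)/\fs^2}\Big/\int_\R e^{-2U(w)/\fs^2}\,\dd w .
\]
We write $G_T(v)$ for the continuous version of the occupation density $\int_0^Tp_t(v)\,\dd t$.

\subsection{The first sticking time}
\begin{definition}
The \emph{first sticking time} and, when it is finite, the \emph{relative load} at that time are
\[
\tau^\eps\triangleq\inf\{t\ge0:V^\eps(t)=0,\ |\ell+\sigma\xi^\eps(t)|\le\Delta\},\qquad
M^\eps\triangleq\frac{\ell+\sigma\xi^\eps(\tau^\eps)}{\Delta}.
\]
\end{definition}
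If $|M^\eps|<1$, the body stays at rest on an interval of positive length starting at $\tau^\eps$.

\subsection{Fast variables}\label{sec:fast}
The proofs use the time $u=t/\eps^2$. Set
\[
\be(u)\triangleq\be^\eps(\eps^2u),\qquad \xi(u)\triangleq\sigma\,\br\cdot\be(u),\qquad y(u)\triangleq V^\eps(\eps^2u)/\eps,
\]
and $F\triangleq\xi+\eps\ell$, $\delta\triangleq\eps\Delta$, $\nu\triangleq\eps^2\gamma$. The law of $\be$ does not depend on $\eps$, and
\begin{equation}\label{eq:fast}
\dot y=F-\nu y-\delta\sgn(y)\quad\text{while }y\ne0,\qquad
\theta\triangleq\tau^\eps/\eps^2=\inf\{u:y(u)=0,\ |F(u)|\le\delta\}.
\end{equation}
We write $\PP_{y,\be}$ for the law of the Markov process $(y(\cdot),\be(\cdot))$ started at $(y,\be)$, and $\PP_{\be}$ when only the noise is involved.

A zero of $y$ at which $|F|>\delta$ is called a \emph{crossing}. There $y$ passes through zero in the direction of $F$. It arrives with speed $|\dot y|=|F|+\delta$ and leaves with speed $|F|-\delta$. The sign of $F$ alternates at consecutive crossings. Since $F$ is continuous, $y$ has finitely many zeros in $[0,\theta\wedge t]$ for every $t$.

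The spectral density of $\xi$ is continuous, and it is positive at the origin by Assumption~\ref{ass:nondeg}. Compactly supported measures have entire Fourier transforms, so
\begin{equation}\label{eq:ND}
\Var\Big(\int\xi\,\dd\varrho\Big)>0\quad\text{for every nonzero finite signed measure $\varrho$ with compact support.}
\end{equation}
Finally, let
\[
H\triangleq1+\sup_{u\le1}|\xi(u)|+\sup_{u<u'\le1}\frac{|\xi(u')-\xi(u)|}{(u'-u)^{1/3}} .
\]
This variable has moments of all orders. If $y$ vanishes at a time $s\le1$, then \eqref{eq:fast} and Gronwall's inequality give
\begin{equation}\label{eq:reach}
\sup_{u\le s}|y(u)|\le2Hs .
\end{equation}

\section{Main results}\label{sec:main}
In this section Assumptions~\ref{ass:drift}--\ref{ass:nondeg} hold and $v_0\ne0$. Set
\begin{equation}\label{eq:Lambda}
\Lambda\triangleq\kappa\Delta^2g(0)=\frac{\kappa\,\Delta^2}{\sigma\sqrt{2\pi\,\br^\top\bC\br}},\qquad
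\kappa\triangleq\begin{cases}12,&\bK^\top\br\ne0,\\8,&\bK^\top\br=0,\end{cases}\qquad
\lambda\triangleq\Lambda\,p_\infty(0).
\end{equation}

\subsection{The law of the first sticking time}
\begin{theorem}\label{thm:main}
Let $I\subset[-1,1]$ be an interval. As $\eps\downarrow0$:
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt,topsep=2pt]
\item for every $T>0$, one has $G_T(0)>0$ and
\[
\PP(\tau^\eps\le T,\ M^\eps\in I)=\eps\,\Lambda\,G_T(0)\,\frac{|I|}2+o(\eps);
\]
\item for every $t>0$,
\[
\PP(\eps\tau^\eps\le t,\ M^\eps\in I)\longrightarrow\big(1-e^{-\lambda t}\big)\frac{|I|}2 .
\]
\end{enumerate}
Thus $\eps\tau^\eps$ is asymptotically exponential with rate $\lambda$, and $M^\eps$ is asymptotically uniform on $[-1,1]$ and independent of it.
\end{theorem}

A uniform load at the start of a sticking period is assumed in \cite[Section~IV\,B]{GJ17}. The theorem justifies this in the limit $\eps\downarrow0$ for the first period. It makes no claim about later periods.

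\subsection{Consequences}
\begin{corollary}[Sticking indicator]\label{cor:bias}
Fix $T>0$. For a path $v$, let $f(v)=1$ if $\Leb\{t\le T:v(t)=0\}>0$, and $f(v)=0$ otherwise. Then $f(V^0)=0$ almost surely, and
\[
\E[f(V^\eps)-f(V^0)]\sim\Var\big(f(V^\eps)-f(V^0)\big)\sim\eps\,\Lambda\,G_T(0).
\]
\end{corollary}
The control variate $f(V^0)$ therefore gives no variance reduction. Nevertheless, the leading term of $\E[f(V^\eps)]$ can be read off the white-noise propagator.

\begin{corollary}[Coalescence]\label{cor:coal}
Let $\gamma>0$. Let $\tau^\eps_{\rm c}$ be the first time at which $V^\eps$ meets the solution of \eqref{eq:model} with the same noise and a fixed initial velocity $v_0'\ne v_0$. Then $\tau^\eps_{\rm c}-\tau^\eps\to0$ in probability. In particular, $\eps\tau^\eps_{\rm c}$ converges in law to an exponential variable with rate $\lambda$.
\end{corollary}

\begin{example}\label{ex:two}
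Take pure dry friction with $\Delta=1$ and $\sigma=\sqrt2$, as in the first test problem of \cite{Guo26}. Compare the scalar noise $\bA=\bK=\br=1$ with the noise given by
\[
\bA=\begin{pmatrix}2&-2\\0&2\end{pmatrix},\qquad\bK=\begin{pmatrix}0\\2\end{pmatrix},\qquad\br=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Both have $\fs=\sqrt2$ and $\br^\top\bC\br=1/2$, and $p_\infty(0)=1/2$. The rate $\lambda$ is $6/\sqrt{2\pi}$ for the first and $4/\sqrt{2\pi}$ for the second.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}
Fix an interval $I\subset[-1,1]$. For a given path of the noise, regard $\theta$ as a function of the initial value $y_0$ and set
\[
m(t,I)\triangleq\Leb\{y_0\in\R:\theta\le t,\ F(\theta)\in\delta I\}.
\]
Sections~\ref{sec:back} and~\ref{sec:const} compute $\E[m(t,I)]$ to leading order. Section~\ref{sec:reg} shows that the probability of sticking in a later window varies slowly with $y_0$. Section~\ref{sec:global} sums over the windows.

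\subsection{A backward formula}\label{sec:back}
Let $u>0$ with $|F(u)|<\delta$, and let $\varsigma\in\{+1,-1\}$. The \emph{backward path} from $(u,\varsigma)$ is the continuous function $Y$ on $[0,u]$ defined by $Y(0)=0$ and
\begin{equation}\label{eq:Y}
\dot Y(s)=-F(u-s)+\nu Y(s)+(-1)^n\varsigma\delta,\qquad s_n<s<s_{n+1},
\end{equation}
where $0=s_0<s_1<\cdots$ are its successive zeros. It has the sign $(-1)^n\varsigma$ on $(s_n,s_{n+1})$. Put $z_n\triangleq|\dot Y(s_n+)|$ and $w_n\triangleq|\dot Y(s_n-)|$. Then
\[
z_0=\delta-\varsigma F(u),\qquad w_n=|F(u-s_n)|-\delta,\qquad z_n=w_n+2\delta\quad(n\ge1).
\]
There are finitely many $s_n$, because $F(u-s_n)$, $n\geq1$, is alternately at least $\delta$ and at most $-\delta$. Call the path \emph{regular} if all $w_n>0$ and $Y(u)\ne0$.

For a regular path set $R_n\triangleq w_n/z_{n-1}$. The relation $z_n=R_nz_{n-1}+2\delta$ gives, by induction,
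\[
z_0\prod_{i=1}^n\frac{z_i}{w_i}=\frac{z_n}{R_1\cdots R_n}=z_0+2\delta\sum_{i=1}^n\frac1{R_1\cdots R_i}.
\]
Hence
\begin{equation}\label{eq:telescope}
J_\varsigma(u)\triangleq z_0\prod_{0<s_n\le u}\frac{z_n}{w_n}=z_0+2\delta S(u),\qquad
S(s)\triangleq\sum_{0<s_n\le s}\frac1{R_1\cdots R_n}.
\end{equation}
For a path that is not regular set $J_\varsigma(u)\triangleq0$. Note that the two values of $z_0$, for $\varsigma=\pm1$, add up to $2\delta$.

\begin{lemma}\label{lem:area}
Almost surely,
\begin{equation}\label{eq:area}
m(t,I)=\int_0^te^{\nu u}\,\1_{\{F(u)\in\delta I\}}\big(J_+(u)+J_-(u)\big)\,\dd u .
\end{equation}
Moreover, if $\xi$ has at most $N$ zeros in $[0,t]$, then for every $h>\delta\vee\eps|\ell|$,
\begin{equation}\label{eq:area-bound}
m(t,[-1,1])\le2e^{\nu t}(h+\delta)\Big(\frac{h+\delta}{h-\delta}\Big)^{N+1}\Leb\{u\le t:|F(u)|\le h\}.
\end{equation}
\end{lemma}

\begin{proof}
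Fix a path for which $\{u:|F(u)|=\delta\}$ is Lebesgue-null, as is almost surely the case. Let $X_\varsigma(u)\triangleq\int_0^ue^{\nu s}(F(s)-\varsigma\delta)\,\dd s$, a $C^1$ function. Let $y_0\ne0$, and let $u_1<u_2<\cdots$ be the zeros of $y$ up to and including $\theta$, with $u_0\triangleq0$. If $y$ has the sign $\varsigma$ on $(u_{n-1},u_n)$, then on this interval
\[
e^{\nu u}y(u)=X_\varsigma(u)-c_n,\qquad c_1=-y_0,\qquad c_n=X_\varsigma(u_{n-1})\quad(n\ge2).
\]
By induction and the implicit function theorem, the set of $y_0$ whose first $n-1$ zeros are crossings is open, and $y_0\mapsto c_n$ is a local $C^1$ diffeomorphism on it. The critical values of $X_\pm$ form a null set by Sard's theorem. So, for almost every $y_0$, each $u_n$ is reached with a speed $z>0$. Then $y_0\mapsto u_n$ is a local $C^1$ diffeomorphism, and differentiating $c_i=X_\varsigma(u_i)$ and $c_{i+1}=X_{-\varsigma}(u_i)$ gives
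\begin{equation}\label{eq:jac}
\Big|\frac{\dd y_0}{\dd u_n}\Big|=e^{\nu u_n}\,z\prod_{i<n}\frac{|F(u_i)|+\delta}{|F(u_i)|-\delta}.
\end{equation}
In particular, the $y_0$ with $|F(\theta)|=\delta$ form a null set.

The time $u_n$ and the side $\varsigma$ of arrival determine $y_0$, since the linear equations can be solved backward through the crossings. When $u_n=\theta$ and $|F(\theta)|<\delta$, the function $y(\theta-\cdot)$ is a regular backward path. Conversely, a regular backward path from $(u,\varsigma)$, read forward, is a solution with $y_0\neq0$ and $\theta=u$. The right-hand side of \eqref{eq:jac} is then $e^{\nu u}J_\varsigma(u)$, and a change of variables gives \eqref{eq:area}.

For \eqref{eq:area-bound}, make the same change of variables at the first zero with $|F|\le h$, which occurs no later than $\theta$. There $z\le h+\delta$. At the earlier zeros $|F|>h$ and the sign of $\xi$ alternates, so there are at most $N+1$ of them.
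\end{proof}

\subsection{The constants 12 and 8}\label{sec:const}
We use McKean's theorem \cite{McK63}; see also \cite[Lemma~1]{Jac12}. An integrated Brownian motion started at $0$ with nonzero speed returns to $0$ at a finite time, which has a density. The ratio $R$ of its return speed to its initial speed has the density $\frac3{2\pi}\frac{x^{3/2}}{1+x^3}$ on $(0,\infty)$. Euler's integral gives $\E[R^{-q}]=1/\big(2\sin(\frac\pi3(\frac52-q))\big)$ for $0\le q<5/2$. In particular,
\begin{equation}\label{eq:McKean}
\E[R^{-1}]=\tfrac12,\qquad\E[R^{-3/2}]=\tfrac1{\sqrt3}<1 .
\end{equation}

\begin{proposition}\label{prop:local}
There is $t_0\in(0,1]$ such that, for every $t\in(0,t_0]$,
\[
\E[m(t,I)]=\eps^2\Lambda\,t\,\frac{|I|}2+o(\eps^2).
\]
\end{proposition}

\begin{proof}[Proof when $\bK^\top\br\ne0$]
By \eqref{eq:area},
\begin{equation}\label{eq:cond}
\E[m(t,I)]=\delta\int_0^t\!\!\int_Ie^{\nu u}g(\delta x-\eps\ell)\,\E\big[J_+(u)+J_-(u)\bigm|F(u)=\delta x\big]\,\dd x\,\dd u .
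\end{equation}
Fix $u$, $x\in(-1,1)$ and $\varsigma$, and let $\overline\PP$ be the conditional law given $F(u)=\delta x$. We choose $t_0$ and show, for $0<u\le t_0$, that the backward path is $\overline\PP$-almost surely regular, that $\overline\E[S(u)]$ is bounded uniformly in $u,x,\eps$, and that
\begin{equation}\label{eq:S1}
\overline\E[S(u)]\longrightarrow1 .
\end{equation}
By \eqref{eq:telescope}, the conditional expectation in \eqref{eq:cond} is then $6\delta+o(\delta)$. Dominated convergence gives $\E[m(t,I)]=6\delta^2g(0)t|I|+o(\delta^2)$, which is the claim with $\kappa=12$.

\emph{Step 1 (time reversal and change of measure).} Let $\overline\bA\triangleq\bC\bA^\top\bC^{-1}$, so that $\overline\bA\bC+\bC\overline\bA^\top=\bK\bK^\top$. Comparing covariances shows that $\overline\be(s)\triangleq\be(u-s)$ has the law of a solution of $\dd\overline\be=-\overline\bA\,\overline\be\,\dd s+\bK\,\dd\overline\bW$, with $\overline\bW$ a Brownian motion independent of $\overline\be(0)$. We use this equation and \eqref{eq:Y} to define $\overline\be$ and $Y$ for all $s\ge0$. The conditioning only replaces the law of $\overline\be(0)$ by a Gaussian law with bounded mean and covariance.

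The process $\Gamma(s)\triangleq-\sigma\br\cdot\overline\be(s)-\eps\ell+\nu Y(s)$ satisfies
\[
\Gamma(0)=-\delta x,\qquad\dd\Gamma=\beta\,(\dd\overline B+\Theta\,\dd s),\qquad\beta\triangleq\sigma|\bK^\top\br|>0 .
\]
Here $\overline B$ is a Brownian motion, and $\Theta$ is adapted with $\sup_{s\le1}|\Theta(s)|\le C(1+\sup_{s\le1}|\overline\be(s)|)$. This bound has Gaussian tails, uniformly in $x$ and $\eps$. Let
\[
\mathcal Z_s\triangleq\exp\Big(-\int_0^s\Theta\,\dd\overline B-\frac12\int_0^s\Theta^2\,\dd s'\Big).
\]
For a sufficiently small $t_0$, Novikov's condition holds on $[0,t_0]$ and $\overline\E[\mathcal Z_s^{-3}+\mathcal Z_s^2]\le C$ for $s\le t_0$. Set $\QQ\triangleq\mathcal Z_{t_0}\cdot\overline\PP$, and take norms under $\QQ$ for the rest of this proof. Since $\|\mathcal Z_s^{-1}-1\|_3^3=\overline\E[\mathcal Z_s^{-2}|1-\mathcal Z_s|^3]$, uniform integrability gives
\begin{equation}\label{eq:Z}
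\|\mathcal Z_{t_0}^{-1}\|_3\le C,\qquad\lim_{s\downarrow0}\,\sup_\eps\|\mathcal Z_s^{-1}-1\|_3=0 .
\end{equation}

\emph{Step 2 (the perpetuity).} Under $\QQ$, $\widetilde B(s)\triangleq\overline B(s)+\int_0^{s\wedge t_0}\Theta\,\dd s'$ is a Brownian motion. On $[0,t_0]$, equation \eqref{eq:Y} reads
\[
\dot Y(s)=-\delta x+\beta\widetilde B(s)+(-1)^n\varsigma\delta .
\]
Redefine $Y$, and with it $s_n$, $R_n$ and $S$, by this equation after time $t_0$. Each excursion of $Y$ is now that of an integrated Brownian motion. By the strong Markov property, the $s_n$, $n\geq1$, are finite and have no atoms, and the $R_n$ are independent copies of $R$. In particular, the path is almost surely regular on $[0,u]$. By \eqref{eq:McKean} and Minkowski's inequality,
\[
\E_\QQ[S(\infty)]=\sum_{n\ge1}2^{-n}=1,\qquad\|S(\infty)\|_{3/2}\le\sum_{n\ge1}3^{-n/3}<\infty .
\]
By Brownian scaling, the law of $(R_n,s_n/\delta^2)_{n\ge1}$ does not depend on $\eps$. Hence $\|S(\infty)-S(s)\|_{3/2}\to0$ as $\eps\downarrow0$, for each fixed $s>0$.

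\emph{Step 3 (return to $\overline\PP$).} H\"older's inequality and \eqref{eq:Z} give $\overline\E[S(u)]=\E_\QQ[S(u)\mathcal Z_{t_0}^{-1}]\le C$. For $0<s<u$, write $S(u)=S(s)+(S(u)-S(s))$ and use $\overline\E[S(s)]=\E_\QQ[S(s)\mathcal Z_s^{-1}]$. This gives
\[
\big|\overline\E[S(u)]-1\big|\le C\|S(\infty)-S(s)\|_{3/2}+\|S(\infty)\|_{3/2}\,\|\mathcal Z_s^{-1}-1\|_3 .
\]
Letting $\eps\downarrow0$ and then $s\downarrow0$ proves \eqref{eq:S1}.
\end{proof}

\begin{proof}[Proof when $\bK^\top\br=0$]
Take $t_0=1$ and use the same process $\xi$ for all $\eps$. Its paths are $C^1$.

\emph{Step 1 (almost sure limit).} Fix a path with the properties in Lemma~\ref{lem:zeros}(i) and with $\xi(0)\xi(t)\ne0$. For small $\eps$, the set $\{u\le t:|F(u)|<\delta\}$ consists of one interval within $O(\eps)$ of each zero $u_*$ of $\xi$ in $[0,t]$. The part of this interval where $F\in\delta I$ has length $\delta|I|/|\dot\xi(u_*)|+o(\delta)$. We claim that $J_++J_-=4\delta+o(\delta)$ uniformly on the interval. By symmetry, assume $\dot\xi(u_*)>0$.

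Between its zeros, a backward path satisfies $\ddot Y(s)=\dot\xi(u-s)+\nu\dot Y(s)$. Given $\chi\in(0,1)$, there is thus $s_*\in(0,u_*)$ such that $\ddot Y/\dot\xi(u_*)\in[1-\chi,1+\chi]$ on $[0,s_*]$ for all small $\eps$.

If $\varsigma=+1$, then $Y$ is increasing on $[0,s_*]$ and has no zero in $(0,s_*]$. If $\varsigma=-1$, then $Y$ returns to zero at a time $s_1=O(\delta)$, and is then increasing up to $s_*$. In the second case, $z_0^2/2$ and $w_1^2/2$ are the integrals of $\ddot Y\,|\dd Y|$ along the descent and the ascent of the first excursion. These have the same height, so
\[
\frac{1-\chi}{1+\chi}\le R_1^2\le\frac{1+\chi}{1-\chi}.
\]

On $[s_*,u]$, the functions $Y$ and $\dot Y$ are uniformly close to $s\mapsto-\int_{u_*-s}^{u_*}\xi$ and its derivative. By Lemma~\ref{lem:zeros}(i), this function has only simple zeros in $[s_*,u_*]$ and does not vanish at $u_*$. So the backward path is regular, and the speeds at its zeros after $s_*$ are bounded below. The sign of $\xi$ alternates at these zeros, so their number is bounded. They contribute a factor $1+O(\delta)$ to $J_\varsigma$. Therefore
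\[
J_++J_-=2\delta\,(1+1/R_1)\,(1+O(\delta)),
\]
with $R_1$ taken from the path with $\varsigma=-1$. Since $\chi$ is arbitrary, the claim follows. By \eqref{eq:area},
\begin{equation}\label{eq:as}
\frac{m(t,I)}{\delta^2}\longrightarrow4|I|\sum_{u_*\le t,\ \xi(u_*)=0}\frac1{|\dot\xi(u_*)|}\qquad\text{almost surely.}
\end{equation}

\emph{Step 2 (uniform integrability).} Let $N$ and $\mathcal L_h$ be as in Lemma~\ref{lem:zeros}, and put $h_n\triangleq(n+2)\eps(\Delta+|\ell|)$. With $h=h_N$, the power in \eqref{eq:area-bound} is at most $(1+\frac2{N+1})^{N+1}\le e^2$. Hence $m(t,I)\le C\delta^2(N+2)^2\mathcal L_{2h_N}$. By H\"older's inequality and Lemma~\ref{lem:zeros}(ii)--(iii),
\[
\E\big[(m(t,I)/\delta^2)^{11/10}\big]\le C\sum_{n\ge0}(n+2)^{11/5}\,\PP(N=n)^{1/12}\,\|\mathcal L_{2h_n}\|_{6/5}^{11/10}\le C .
\]
So \eqref{eq:as} also holds in $L^1$. The sum in \eqref{eq:as} is the limit of $(2h)^{-1}\Leb\{u\le t:|\xi(u)|\le h\}$ as $h\downarrow0$. By Lemma~\ref{lem:zeros}(iii), its mean is $t\,g(0)$. This is the claim with $\kappa=8$.
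\end{proof}

\subsection{Dependence on the initial velocity}\label{sec:reg}
Let $a\triangleq t_0/2$ and
\[
\phi(y,\be)\triangleq\PP_{y,\be}\big(a<\theta\le2a,\ F(\theta)\in\delta I\big).
\]
Proposition~\ref{prop:local}, applied at the times $2a$ and $a$, gives
\begin{equation}\label{eq:phi-int}
\iint\phi(y,\be)\,\dd y\,\mu(\dd\be)=\eps^2a\Lambda\frac{|I|}2+o(\eps^2).
\end{equation}

\begin{lemma}\label{lem:phi}
The following hold for all $y$ and $\be$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item $\phi(y,\be)\le\PP_{\be}(H\ge|y|/2)$.
\item $\phi(y,\be)\le C\eps^{1/5}+\PP_{\be}(H>\eps^{-1/20})$.
\item If $|y'-y|\le\sqrt\eps$, then $|\phi(y',\be)-\phi(y,\be)|\le\omega(y,\be)$, where $\omega$ is a Borel function with values in $[0,1]$ and $\iint\omega\,\dd y\,\dd\mu=o(\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) follows from \eqref{eq:reach}.

(ii) Suppose that $a<\theta\le2a$ and $H\le\eps^{-1/20}$. Then $|\xi(\theta)|\le C\eps$, and \eqref{eq:fast} and \eqref{eq:reach} give $|y+\int_0^\theta\xi|\le C\eps$. Take a regular grid of $[a,2a]$ with mesh of order $\eps^{3/4}$, and let $u'$ be the grid point nearest to $\theta$. Between $u'$ and $\theta$ we have $|\xi|\le CH\eps^{1/4}$, so $|y+\int_0^{u'}\xi|\le C\eps^{19/20}$. For each fixed grid point $u'$, the integral is Gaussian under $\PP_{\be}$, with variance bounded below by Lemma~\ref{lem:bridge}. A union bound gives the probability bound $C\eps^{-3/4+19/20}=C\eps^{1/5}$.

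(iii) Let $p\ge1$ be as in Lemma~\ref{lem:bridge} and let $\alpha\triangleq1/(12p)$. If the solution has the constant sign $\varsigma$ on $(u,u+s)$, then
\begin{equation}\label{eq:flight}
y(u+s)=e^{-\nu s}y(u)+\int_0^se^{-\nu(s-s')}\big(F(u+s')-\varsigma\delta\big)\,\dd s' .
\end{equation}
Given the path of $\be$ outside $(u,u+s)$, the right-hand side is Gaussian with standard deviation at least $cs^p$, provided that $\eps\le s^p\le1$.

For $u'\le a$, let $\Sigma_{u'}$ be the set of values from which a solution started at time $u'$ first sticks during $(a,2a]$, with $F\in\delta I$. This set depends only on the noise after time $u'$. By stationarity and Proposition~\ref{prop:local},
\begin{equation}\label{eq:Sigma}
\E[\Leb(\Sigma_{u'})]\le\E[m(2a,[-1,1])]\le C\eps^2 .
\end{equation}
We define $\omega$ separately in three regions, and truncate it at $1$.

\emph{Region $|y|>\eps^{-\alpha}$.} By (i) we may take $\omega=\PP_{\be}(H\ge|y|/4)$. Its integral is $O(\eps^\infty)$.

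\emph{Region $\eps^\alpha\le|y|\le\eps^{-\alpha}$.} Let $s\triangleq\eps^{2\alpha}$. If $H\le\eps^{-\alpha/2}$, then by \eqref{eq:reach} the solutions started at $y$ and $y'$ keep the sign of $y$ on $[0,s]$. For each of them, the event defining $\phi$ is then the event that the right-hand side of \eqref{eq:flight}, with $u=0$, lies in $\Sigma_s$. The two conditional Gaussian densities differ by at most $C\sqrt\eps\,s^{-2p}=C\eps^{1/6}$. So we may take
\[
\omega=C\eps^{1/6}\,\E_{\be}[\Leb(\Sigma_s)]+2\,\PP_{\be}(H>\eps^{-\alpha/2}).
\]
By \eqref{eq:Sigma}, its integral over the region is $O(\eps^{2+1/6-\alpha})=o(\eps^2)$.

\emph{Region $|y|<\eps^\alpha$.} Divide $(0,a]$ into $n\triangleq\lceil\eps^{-\alpha/(3p)}\rceil$ equal half-open intervals. Suppose that $\theta>a$ and that the solution vanishes in each of them. Then any two adjacent intervals contain two consecutive crossings, and hence a zero of $F$. This implies the event
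\[
\mathcal B\triangleq\Big\{\sup_{u\le a}|\xi(u)|\le\eps|\ell|+Hn^{-1/3}\Big\}.
\]
By \eqref{eq:ND}, the vector $(\xi(ia/j))_{1\le i\le j}$ has a bounded density for every $j$. Therefore $\PP(\mathcal B)\le\PP(H>n^{1/6})+C_jn^{-j/6}$ for every $j$, and $\PP(\mathcal B)=O(\eps^\infty)$.

On $\{\theta>a\}\setminus\mathcal B$, formula \eqref{eq:flight} holds on one of the $n$ intervals, with one of the two signs. Bounding the conditional density by $Cn^p$ gives, for every $y'\in\R$,
\[
\phi(y',\be)\le\PP_{\be}(\mathcal B)+Cn^p\sum_{i=1}^n\E_{\be}[\Leb(\Sigma_{ia/n})].
\]
Take $\omega$ equal to the right-hand side. By \eqref{eq:Sigma}, its integral over the region is $O(\eps^{\alpha+2}n^{p+1})=O(\eps^{2+\alpha/3})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:global}
Let $\mathsf L^v_t$ be the semimartingale local time of $\tV$ at level $v$, and set $G^\eps_T(v)\triangleq\fs^{-2}\E[\mathsf L^v_{\tau^\eps\wedge T}]$. For Borel $f\ge0$, the occupation-times formula reads
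\begin{equation}\label{eq:occ}
\E\int_0^{\tau^\eps\wedge T}f(\tV(t))\,\dd t=\int_\R f(v)\,G^\eps_T(v)\,\dd v .
\end{equation}
Both parts of the theorem follow from the next estimate.

\begin{proposition}\label{prop:global}
Fix $T_1,T_2>0$. Uniformly for $T_1\le T\le T_2/\eps$,
\[
\PP(\tau^\eps\le T,\ M^\eps\in I)=\eps\Lambda\frac{|I|}2\,G^\eps_T(0)+o(\eps T).
\]
\end{proposition}

\begin{proof}
Let $L\triangleq\eps^{-1/8}$ and $\bar u\triangleq T/\eps^2$. We evaluate
\[
\mathcal A(T)\triangleq\int_0^{\bar u}\E\big[\1_{\{\theta>u\}}\,\phi\big(y(u+L),\be(u+L)\big)\big]\,\dd u
\]
in two ways.

\emph{Step 1 (averaging).} Let $\tilde y(u)\triangleq\tV(\eps^2u)/\eps$ and $\widehat B(u)\triangleq B(\eps^2u)/\eps$. By \eqref{eq:tV},
\[
y(u+L)=\tilde y(u)+\Xi_u+\eps\int_u^{u+L}\fb(\eps^2u')\,\dd u',\qquad
\Xi_u\triangleq\fs\big(\widehat B(u+L)-\widehat B(u)\big)-\sigma\,\bc\cdot\be(u+L).
\]
By Lemma~\ref{lem:green}(i), the integral term exceeds $\sqrt\eps$ in modulus with probability $O(\eps^\infty)$, uniformly in $u$.

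Given the past at time $u$, the pair $(\widehat B(u+L)-\widehat B(u),\be(u+L))$ is Gaussian with mean $(0,e^{-\bA L}\be(u))$. Its covariance has the diagonal blocks $L$ and $\bC+o(1)$ and bounded off-diagonal blocks, so its inverse is bounded. The conditional law of $(\Xi_u,\be(u+L))$ is therefore within $Ce^{-cL}(1+|\be(u)|)$, in total variation, of the law of $(\Xi_0,\be(L))$. Define
\[
\psi(z)\triangleq\E[\phi(z+\Xi_0,\be(L))],\qquad\varpi(z)\triangleq\E[\omega(z+\Xi_0,\be(L))].
\]
By Lemma~\ref{lem:phi}(iii), the integrand of $\mathcal A(T)$ differs from $\E[\1_{\{\theta>u\}}\psi(\tilde y(u))]$ by at most $\E[\1_{\{\theta>u\}}\varpi(\tilde y(u))]+O(\eps^\infty)$. Integrating in $u$ and using \eqref{eq:occ}, we obtain
\[
\Big|\mathcal A(T)-\frac1\eps\int\psi(z)\,G^\eps_T(\eps z)\,\dd z\Big|\le\frac1\eps\int\varpi(z)\,G^\eps_T(\eps z)\,\dd z+O(\eps^\infty).
\]
Here $\int\varpi=o(\eps^2)$, and $\int\psi$ equals the integral in \eqref{eq:phi-int}. Since $\Xi_0$ is centered Gaussian with variance $O(L)$, Lemma~\ref{lem:phi}(i) shows that the integral of $\psi$ over $|z|>\eps^{-1/2}$ is $O(\eps^\infty)$. By Lemma~\ref{lem:green}(ii), $G^\eps_T\le CT$, and $|G^\eps_T(\eps z)-G^\eps_T(0)|\le CT\eps^{1/4}$ for $|z|\le\eps^{-1/2}$. Hence
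\begin{equation}\label{eq:A1}
\mathcal A(T)=\eps\,a\Lambda\frac{|I|}2\,G^\eps_T(0)+o(\eps T).
\end{equation}

\emph{Step 2 (Markov property).} Write $\mathcal A(T)=\mathcal A'+\mathcal A''$ according to the events $\{\theta>u+L\}$ and $\{u<\theta\le u+L\}$. By Lemma~\ref{lem:phi}(ii) and the stationarity of $\be$,
\[
0\le\mathcal A''\le C\eps^{1/5}L\,\PP(\theta\le\bar u+L)+O(\eps^\infty),
\]
and $\eps^{1/5}L\to0$. By the Markov property at time $u+L$,
\[
\mathcal A'=\E\Big[\1_{\{M^\eps\in I\}}\Leb\{u\in[0,\bar u]:u+L+a<\theta\le u+L+2a\}\Big].
\]
This Lebesgue measure is at most $a$. It equals $a$ if $L+2a\le\theta\le\bar u$, and it vanishes if $\theta>\bar u+L+2a$. Since $y(0)=v_0/\eps$, the event $\{\theta\le L+1\}$ requires $|v_0|/\eps\le2(L+1)(1+\sup_{u\le L+1}|\xi(u)|)$. As $v_0\ne0$, its probability is $O(\eps^\infty)$.

Write $\Pi(T)\triangleq\PP(\tau^\eps\le T,M^\eps\in I)$. Since $\eps^2(L+2a)\le\eps$, we have shown that
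\begin{equation}\label{eq:A2}
a\,\Pi(T)-O(\eps^\infty)\le\mathcal A(T)\le a\,\Pi(T+\eps)+o(1)\,\PP(\tau^\eps\le T+\eps)+O(\eps^\infty).
\end{equation}
The first inequality and \eqref{eq:A1} give the required upper bound on $\Pi(T)$. For $I=[-1,1]$ they also give $\PP(\tau^\eps\le T)\le C\eps T$. The second inequality and \eqref{eq:A1}, applied at $T-\eps$, then give the lower bound, because $G^\eps_T(0)-G^\eps_{T-\eps}(0)\le C\sqrt\eps$ by Lemma~\ref{lem:green}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix $T$. We have just seen that $\PP(\tau^\eps\le T)\to0$. For continuous $f$ with compact support, \eqref{eq:occ} therefore gives $\int fG^\eps_T\to\E\int_0^Tf(V^0(t))\,\dd t$. The functions $G^\eps_T$ are uniformly bounded and equicontinuous by Lemma~\ref{lem:green}(ii), so they converge locally uniformly to $G_T$. Proposition~\ref{prop:global} gives the asymptotic formula.

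The mean local time of $V^0$ is continuous in the level, by the argument of Lemma~\ref{lem:green}(ii). So $\fs^2G_T(0)$ is its value at level $0$ and time $T$. This is positive because, by Girsanov's theorem, the law of $V^0$ on $[0,T]$ is equivalent to that of $v_0+\fs B$.

(b) Let $Q_\eps(t)\triangleq\PP(\eps\tau^\eps\le t)$. Proposition~\ref{prop:global} and Lemma~\ref{lem:green}(iii), with $T=t/\eps$, give
\begin{equation}\label{eq:renewal}
\PP(\eps\tau^\eps\le t,\ M^\eps\in I)=\lambda\frac{|I|}2\,\E[\eps\tau^\eps\wedge t]+o(1)=\lambda\frac{|I|}2\int_0^t\big(1-Q_\eps(s)\big)\,\dd s+o(1).
\end{equation}
By Helly's theorem, every sequence $\eps\downarrow0$ has a subsequence along which $Q_\eps$ converges pointwise. Taking $I=[-1,1]$, the limit $Q$ satisfies $Q(t)=\lambda\int_0^t(1-Q(s))\,\dd s$, so $Q(t)=1-e^{-\lambda t}$. Substituting this into \eqref{eq:renewal} proves (b).
\end{proof}

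\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:bias}]
The occupation-times formula gives $f(V^0)=0$. For $T'<T$,
\[
\{\tau^\eps\le T',\ |M^\eps|<1\}\subset\{f(V^\eps)=1\}\subset\{\tau^\eps\le T\}.
\]
Apply Theorem~\ref{thm:main}(a) and let $T'\uparrow T$. This gives the mean, and the variance follows because $f(V^\eps)$ is an indicator.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coal}]
Let $V'$ be the second solution and $D\triangleq V'-V^\eps$. Monotonicity of $\partial\varphi$ gives $|D(t)|\le|D(0)|e^{-\gamma t}$.

Suppose that $\tau^\eps_{\rm c}<\tau^\eps$. The two solutions then meet either away from zero or at a crossing. In both cases they have the same sign just before $\tau^\eps_{\rm c}$. There $\dot D=-\gamma D$, so $D$ cannot reach zero. Hence $\tau^\eps_{\rm c}\ge\tau^\eps$.

By Theorem~\ref{thm:main}(b), with probability tending to one we have $\eps^{-1/2}\le\tau^\eps\le\eps^{-2}$ and $|M^\eps|\le1-2\eps$. Since $H$ has all moments, we may also assume that the $\frac13$-H\"older constant of $\xi$ on $[0,\eps^{-4}+1]$ is at most $\eps^{-1/3}$. On $[\tau^\eps,\tau^\eps+\eps^{10}]$ the load $\ell+\sigma\xi^\eps$ then varies by at most $\eps^{4/3}$, so its modulus stays below $(1-\eps)\Delta$. On this interval $V^\eps=0$, while $|V'|$ decreases at a rate of at least $\eps\Delta$ until it vanishes. Since $|V'(\tau^\eps)|\le|D(0)|e^{-\gamma/\sqrt\eps}$, we get $\tau^\eps_{\rm c}\le\tau^\eps+\eps^{10}$.
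\end{proof}

\section{Conclusion}\label{sec:concl}
Under Assumptions~\ref{ass:drift}--\ref{ass:nondeg}, an initially sliding body first sticks after a time of order $1/\eps$, and the rescaled time has an explicit exponential limit law. The rate is not determined by the white-noise limit and the variance of the forcing. It is also sensitive to the differentiability of the forcing, through a factor $3/2$, but not to any higher smoothness.

The convergence proved here is in law. Convergence of the mean $\eps\,\E[\tau^\eps]$, and the extension of Corollary~\ref{cor:coal} to $\gamma=0$, are not addressed. Formulas \eqref{eq:telescope} and \eqref{eq:area} are pathwise, so they may also be useful for forcings that behave locally like a fractional Brownian motion, where McKean's law is not available.

\begin{thebibliography}{99}
\bibitem{TVJ10} H.~Touchette, E.~Van der Straeten and W.~Just. Brownian motion with dry friction: Fokker--Planck approach. \emph{J. Phys. A} 43 (2010), 445002.
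\bibitem{CJ14} Y.~Chen and W.~Just. First-passage time of Brownian motion with dry friction. \emph{Phys. Rev. E} 89 (2014), 022103.
\bibitem{GM22} J.~Garnier and L.~Mertz. A control variate method driven by diffusion approximation. \emph{Comm. Pure Appl. Math.} 75 (2022), 455--492.
\bibitem{Guo26} L.~Guo. Control variates for dry friction under colored noise: variance rates for non-smooth observables. arXiv:2610.27765, 2026.
\bibitem{GJ17} P.~M.~Geffert and W.~Just. Nonequilibrium dynamics of a pure dry friction model subjected to colored noise. \emph{Phys. Rev. E} 95 (2017), 062111.
\bibitem{GLM23} J.~Garnier, Z.~Lu and L.~Mertz. A piecewise deterministic Markov process approach modeling a dry friction problem with noise. \emph{SIAM J. Appl. Math.} 83 (2023); arXiv:2202.12552.
\bibitem{McK63} H.~P.~McKean. A winding problem for a resonator driven by a white noise. \emph{J. Math. Kyoto Univ.} 2 (1963), 227--235.
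\bibitem{Jac12} E.~Jacob. Langevin process reflected at a partially elastic boundary I. arXiv:1004.1953.
\bibitem{Ver79} W.~Vervaat. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. \emph{Adv. Appl. Probab.} 11 (1979), 750--783.
\bibitem{AP12} O.~V.~Aryasova and A.~Yu.~Pilipenko. On properties of a flow generated by an SDE with discontinuous drift. \emph{Electron. J. Probab.} 17 (2012); arXiv:1207.1267.
\bibitem{AW09} J.-M.~Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{Cuz75} J.~Cuzick. Conditions for finite moments of the number of zero crossings for Gaussian processes. \emph{Ann. Probab.} 3 (1975), 849--858.
\end{thebibliography}

\appendix
\section{Auxiliary lemmas}\label{app:aux}
\subsection{Conditional variance of the integrated noise}
\begin{lemma}\label{lem:bridge}
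There are $p\ge1$ and $c>0$ with the following property. For $0<s\le1$, given the path of $\be$ outside $(0,s)$, the integral $\int_0^s\xi(u)\,\dd u$ is Gaussian with standard deviation at least $cs^p$. The same holds for $\int_0^se^{-\nu(s-u)}\xi(u)\,\dd u$ if $s^p\ge\eps$ and $\eps$ is small.
\end{lemma}

\begin{proof}
By the Markov property it suffices to condition on $\be(0)$ and $\be(s)$. Let $\widehat\bW$ be the Brownian motion driving $\be$. Since $\int_0^s\xi=\sigma\bc^\top\bK\widehat\bW(s)-\sigma\bc\cdot(\be(s)-\be(0))$, the conditional variance is
\[
v(s)=\sigma^2\Var\Big(\bc^\top\bK\widehat\bW(s)\Bigm|\int_0^se^{-\bA(s-u)}\bK\,\dd\widehat\bW(u)\Big).
\]
If $v(s)=0$, there is $\mathbf q\in\R^d$ with $\bc^\top\bK=\mathbf q^\top e^{-\bA u}\bK$ for $u\in[0,s]$. By analyticity this holds for all $u$, and letting $u\to\infty$ contradicts Assumption~\ref{ass:nondeg}. Likewise, the conditioning vector has an invertible covariance matrix, by analyticity and the invertibility of $\bC$.

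Thus $v$ is a positive ratio of two covariance determinants, which are entire functions of $s$. It vanishes to finite order at $0$, which proves the first claim. The weight $e^{-\nu(s-u)}$ changes the integral by $O(\eps^2)$ in $L^2$, and hence changes its conditional standard deviation by $O(\eps^2)$.
\end{proof}

\subsection{Zeros of a differentiable noise}
\begin{lemma}\label{lem:zeros}
Let $\bK^\top\br=0$. Let $N$ be the number of zeros of $\xi$ in $[0,1]$, and let $\mathcal L_h\triangleq h^{-1}\Leb\{u\le1:|\xi(u)|\le h\}$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item Almost surely, the zeros of $\xi$ in $(0,1]$ are simple, and $u\mapsto\int_0^u\xi$ takes distinct nonzero values at them.
\item $N$ has moments of all orders.
\item $\sup_{h>0}\|\mathcal L_h\|_{6/5}<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use two forms of Bulinskaya's lemma \cite[Propositions~1.20 and~6.11]{AW09}. A real $C^1$ process with bounded one-point densities almost surely has only simple zeros. A $C^1$ field from an open subset of $\R^j$ to $\R^{j+1}$, with locally bounded one-point densities, almost surely has no zero. By \eqref{eq:ND}, the first form applies to $\xi$, and the second to $(\xi(u),\int_0^u\xi)$ for $u>0$ and to $(\xi(u),\xi(u'),\int_u^{u'}\xi)$ for $u<u'$.

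(ii) Cuzick \cite{Cuz75} proves that the number of zeros of a centered stationary Gaussian process in a bounded interval has all moments if its covariance is $1-u^2/2+C|u|^3/6+o(|u|^3)$ near $0$, with $C>0$.

Let $j\ge1$ be the least integer with $\br^\top\bA^j\bK\ne0$. It exists because $\xi\not\equiv0$. Then $\xi$ is $C^j$, with $\xi^{(j)}=\sigma\br^\top(-\bA)^j\be$, and
\[
\E\big[(\xi^{(j)}(u)-\xi^{(j)}(0))^2\big]=\sigma^2|\br^\top\bA^j\bK|^2\,|u|+O(u^2).
\]
So, after normalizing time and amplitude, $\xi^{(j-1)}$ satisfies Cuzick's condition. By Rolle's theorem, $N$ exceeds the number of zeros of $\xi^{(j-1)}$ by at most $j-1$.

(iii) Let $E_h\triangleq\{u\le1:|\xi(u)|\le h\}$, $X_1\triangleq h^{-1}\int_{E_h}\dot\xi^2\,\dd u$ and $X_2\triangleq h^{-1}\int_{E_h}|\dot\xi|^{-1/2}\,\dd u$. H\"older's inequality gives $\mathcal L_h\le X_1^{1/5}X_2^{4/5}$. The variables $\xi(u)$ and $\dot\xi(u)$ are independent non-degenerate Gaussians, so $\E[X_2]\le C$.

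Let $\xi_h\triangleq(\xi\wedge h)\vee(-h)$. The process $\dot\xi=-\sigma\br^\top\bA\be$ is an It\^o process, and integration by parts gives
\[
hX_1=\int_0^1\dot\xi\,\dd\xi_h=\big[\xi_h\dot\xi\big]_0^1-\int_0^1\xi_h\,\dd\dot\xi .
\]
Since $|\xi_h|\le h$, the Burkholder--Davis--Gundy inequality yields $\E[X_1^6]\le C$. Therefore $\E[\mathcal L_h^{6/5}]\le\E[X_1^6]^{1/25}\,\E[X_2]^{24/25}\le C$.
\end{proof}

\subsection{The stopped occupation density}
\begin{lemma}\label{lem:green}
Fix $T_1>0$. The following bounds hold uniformly in $T\ge T_1$ and small $\eps$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item $\sup_{t\ge0}\|\fb(t)\|_q\le C_q$ for every $q\ge1$.
\item $G^\eps_T\le CT$, $\ |G^\eps_T(v)-G^\eps_T(v')|\le CT|v-v'|^{1/2}$, and $0\le G^\eps_T(0)-G^\eps_{T-\eps}(0)\le C\sqrt\eps$.
\item $\big|G^\eps_T(0)-p_\infty(0)\,\E[\tau^\eps\wedge T]\big|\le C(\sqrt T+\sqrt\eps\,T)$.
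\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho\triangleq\tau^\eps\wedge T$ and $\zeta\triangleq\tV-V^\eps$, so that $\|\zeta(t)\|_q\le C_q\eps$.

(i) If $\gamma=0$, then $|\fb|\le\Delta$. If $\gamma>0$, apply variation of constants to $\dd\tV=-\gamma\tV\,\dd t+(\gamma\zeta+\ell-k^\eps)\,\dd t+\fs\,\dd B$. This bounds all moments of $\tV(t)$ uniformly, and hence those of $\fb(t)$.

(ii) Tanaka's formula gives
\[
\fs^2G^\eps_T(v)=\E\big[|\tV(\rho)-v|-|\tV(0)-v|\big]-\E\int_0^\rho\sgn(\tV-v)\,\fb\,\dd t .
\]
By (i), the right-hand side is at most $C(T+\sqrt T)\le CT$. The same computation between $\tau^\eps\wedge(T-\eps)$ and $\rho$ gives the third bound. For $v<v'\le v+1$,
\[
\fs^2|G^\eps_T(v)-G^\eps_T(v')|\le2(v'-v)+2\,\E\int_0^\rho\1_{[v,v']}(\tV)\,|\fb|\,\dd t\le CT(v'-v)^{1/2},
\]
by the Cauchy--Schwarz inequality, \eqref{eq:occ} and the first bound. For $v'>v+1$ the first bound suffices.

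(iii) Define $f$ by $f(0)=0$ and
\[
f'(v)\triangleq\frac{2p_\infty(0)}{\fs^2p_\infty(v)}\Big(\1_{\{v>0\}}-\int_{-\infty}^vp_\infty(w)\,\dd w\Big).
\]
Since $U$ is convex and tends to infinity, $f'$ is bounded. It has a jump of size $2/\fs^2$ at $0$, and $\frac{\fs^2}2f''-U'f'=-p_\infty(0)$ elsewhere. The It\^o--Tanaka formula gives
\[
G^\eps_T(0)-p_\infty(0)\,\E[\rho]=\E\big[f(\tV(\rho))-f(\tV(0))\big]-\E\int_0^\rho f'(\tV)\big(\fb+U'(\tV)\big)\,\dd t .
\]
By Assumption~\ref{ass:drift}, $V^\eps\fb=-\gamma(V^\eps)^2+\ell V^\eps-\Delta|V^\eps|\le C$. It\^o's formula for $\tV^2$ and (i) then give $\E[\tV(\rho)^2]\le CT$. So the first term on the right is $O(\sqrt T)$.

For the second term, $V^\eps$ and $\tV$ have the same sign when $|\tV|>|\zeta|$. Hence
\[
|\fb+U'(\tV)|\le\gamma|\zeta|+2\Delta\,\1_{\{|\tV|\le|\zeta|\}}\le\gamma|\zeta|+2\Delta\,\1_{\{|\tV|\le\sqrt\eps\}}+2\Delta|\zeta|/\sqrt\eps .
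\]
By \eqref{eq:occ} and (ii), the expected integral of the last expression over $[0,\rho]$ is $O(\sqrt\eps\,T)$.
\end{proof}

\end{document}
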